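\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathscr{K}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\refr}{\par\smallskip\noindent}

\begin{document}

\title{The detection boundary for latent factors\\ in short panels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines when one more latent factor can be detected in a panel with $n\to\infty$ assets and a fixed number of periods. Errors are martingale differences with unrestricted heteroskedasticity, loadings may move over time, and no instruments are available. The answer depends on a single number $\rho_k$, built from the $(k+1)$th eigenvalues of the second-moment matrices of return forecasts. No test separates the data from $k$ factors unless $n\rho_k^2\to\infty$. A kernel eigenvalue test, whose size is controlled uniformly over factor strengths, attains this boundary along every sequence in every compact analytic family. A test based on portfolio sorts attains it up to logarithms over all conditionally Gaussian models with bounded means and volatilities. For static Gaussian models we compute exactly how many factors can be detected when the loading variances are of order $n^{-\kappa_j}$. The threshold $\kappa=1/2$ of covariance-based tests is exceptional. For generic loading distributions, every factor with $\kappa<1$ is detected, and $K+1$ periods suffice for $K$ factors.
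\end{abstract}

\section{Introduction}

Any use of a latent factor model starts with a decision on how many factors to keep. In the theory of Chamberlain and Rothschild (1983), a factor counts if the sum of its squared loadings diverges with the number $n$ of assets. When the time dimension $T$ is also large, one strand of the literature estimates the number of factors (Bai and Ng (2002)) and another tests hypotheses about it (Onatski (2009)). Loadings and volatilities change, however, so one would like to count factors within a short window.

Fortin, Gagliardini and Scaillet (2022), FGS below, provide tests for fixed $T$. They need either spherical errors or instruments for the loadings. They also classify a factor by the order $n^{-\kappa}$ of its mean squared loading. Their tests based on the return covariance matrix are consistent for $\kappa<1/2$. A factor with $\kappa>1/2$ leaves the null distribution unchanged, and is called vanishing. Fortin, Gagliardini and Scaillet (2024) replace sphericity by a diagonal error covariance matrix. Their likelihood ratio test of $k$ factors is again a function of sample covariances. It requires constant loadings and the Ledermann inequality $(T-k)^2>T+k$. These results leave open whether the limits belong to the tests or to the data. In particular, factors with $1/2<\kappa<1$ are pervasive in the sense of Chamberlain and Rothschild. Can a short panel of returns reveal them?

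This paper finds the limit that belongs to the data. We define a number $\rho_k$, which vanishes exactly when the cross-sectional distribution of returns admits $k$ factors, and prove three sets of results.
\begin{enumerate}
\item \emph{Impossibility.} Under weak bounds on conditional means and variances, any distribution of returns lies within Hellinger distance $O(\rho_k)$ of a $k$-factor model. Detection therefore requires $n\rho_k^2\to\infty$ (Theorem \ref{th:lower}).
\item \emph{Attainment.} One test has uniformly controlled size under bounded fourth moments (Theorem \ref{th:size}). It reaches the boundary in every analytic family, at singular points too, without knowing the family (Theorem \ref{th:analytic}). A second test reaches it up to logarithms over a nonparametric class (Theorem \ref{th:sort}).
\item \emph{Weak factors.} In the static Gaussian model, the $r$th factor is detectable if and only if an explicit exponent $e_r\in[\kappa_r,2\kappa_r]$ is below one (Theorem \ref{th:weak}). Generically $e_r=\kappa_r$, and a short panel recovers the full Chamberlain--Rothschild count (Proposition \ref{pr:generic}).
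\end{enumerate}

Several ingredients come from earlier work. Outcomes at some dates serve as instruments for other dates in Madansky (1964) and Holtz-Eakin, Newey and Rosen (1988). Ahn, Lee and Schmidt (2013) select the number of factors by GMM with fixed $T$, and Juodis and Sarafidis (2022) build factor proxies from weights such as functions of initial observations. Identification through non-normality is the theme of Reiers{\o}l (1950). Our Proposition \ref{pr:id} is a conditional-mean version of the predictor space construction of Akaike (1974). Trigonometric instruments are due to Bierens (1982), and sums of small eigenvalues are used as rank statistics by Robin and Smith (2000). Chen and Fang (2019) show that standard rank tests can overreject when the rank is below its hypothesized value, and propose bootstrap remedies. Ideals of analytic functions are a basic tool for singular models (Watanabe (2009)), and Gaussian mixtures are compared through their moments in, e.g., Wu and Yang (2020). The contribution here is the detection boundary, its attainment, and the resulting classification of weak factors.

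Section 2 presents the model and defines $\rho_k$. Section 3 introduces the statistics. Section 4 establishes their size and the detection boundary. Section 5 treats weak factors, and Section 6 concludes. The theorems are proved in the Appendix.

\section{An eigenvalue measure of factor strength}

For assets $i=1,\dots,n$ and dates $t=1,\dots,T$, consider
\begin{equation}\label{model}
y_{i,t}=f_t'\beta_{i,t}+\varepsilon_{i,t},\qquad f_t,\ \beta_{i,t}\in\R^k .
\end{equation}
We condition on the factor path and on any other common shocks, so that $f_t$ is a parameter. We drop the index $i$ when possible, and write $y=(y_1,\dots,y_T)'$, $x_t=(y_1,\dots,y_t)'$ and $y_{>t}=(y_{t+1},\dots,y_T)'$. The vector $x_0$ is empty.

\begin{assumption}\label{as:model}
Returns and loadings are square integrable. There are nonrandom $k\times k$ matrices $A_t$, common to all assets, and for each asset a filtration $(\mathcal G_t)$, such that $y_t$ and $\beta_{t+1}$ are $\mathcal G_t$-measurable and
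\[
E[\varepsilon_t\mid\mathcal G_{t-1}]=0,\qquad E[\beta_{t+1}\mid\mathcal G_{t-1}]=A_t\beta_t .
\]
\end{assumption}

Constant loadings, fixed or random, correspond to $A_t=I_k$. Thus all four simulation designs of FGS are covered. So are random-walk and autoregressive loadings, GARCH errors, and common movements in idiosyncratic volatility. A common intercept counts as one factor.

We say that a distribution $P$ on $\R^T$ satisfies $H_0(k)$ if it is the law of $y$ in some such model. Zero loadings are allowed, so $H_0(k)$ means at most $k$ factors.

We write $\delta_j(\cdot)$ and $s_j(\cdot)$ for the $j$th largest eigenvalue and singular value, $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for Hilbert space and Hilbert--Schmidt norms. A prime denotes the adjoint. The positive constants $c,C$ may change from line to line.

\subsection{Identification by past returns}

Define the forecast of the remaining returns, and its second-moment matrix:
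\[
m_t=E[y_{>t}\mid x_t],\qquad V_t=E[m_tm_t'],\qquad t=0,\dots,T-1 .
\]
Under Assumption \ref{as:model}, iterated expectations give
\begin{equation}\label{forecast}
E[y_{>t}\mid\mathcal G_t]=F_{>t}\,\beta_{t+1},
\end{equation}
where $F_{>t}$ is the $(T-t)\times k$ matrix with rows $f_s'A_{s-1}\cdots A_{t+1}$, $s>t$. Hence $m_t$ lies in the range of $F_{>t}$, and $V_t$ has rank at most $k$.

Conversely, suppose that every $V_t$ has rank at most $k$. Choose a $(T-t)\times k$ matrix $U_t$, with zero columns if needed, such that $U_tU_t'$ is the orthogonal projection on the range of $V_t$. Set $\mathcal G_t=\sigma(x_t)$ and $\beta_{t+1}=U_t'm_t$, and let $f_{t+1}'$ be the first row of $U_t$. Then $m_t=U_t\beta_{t+1}$, so $E[y_{t+1}\mid x_t]=f_{t+1}'\beta_{t+1}$. If $J$ deletes the first coordinate of a vector, then $E[m_{t+1}\mid x_t]=Jm_t$. Thus Assumption \ref{as:model} holds with $A_{t+1}=U_{t+1}'JU_t$.

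The rank condition is automatic for $t\ge T-k$, and also for $t=0$ if $k\geq1$. We therefore let $\D_0=\{0,\dots,T-1\}$ and $\D_k=\{1,\dots,T-k-1\}$ for $k\ge1$, and define
\begin{equation}\label{rho}
\rho_k(P)^2=\sum_{t\in\D_k}\delta_{k+1}(V_t).
\end{equation}
We have proved the following result.

\begin{proposition}\label{pr:id}
A distribution $P$ with finite second moments satisfies $H_0(k)$ if and only if $\rho_k(P)=0$.
\end{proposition}

\subsection{Interpretation in terms of instruments}

Proposition \ref{pr:id} says that all testable content of the model is obtained by using functions of earlier returns as instruments for later ones. FGS (Section 2.3.3) conjecture that a specification test of conditional moment restrictions, based on external instruments, can test the number of factors. Here such restrictions characterize the null, and the instruments are internal.

For $k\ge1$, the null has content exactly when $T\ge k+2$. With $T=12$ we can test up to $k=10$, while the Ledermann inequality stops at $k=7$. This gain relies on nonlinear forecasts. For a centered Gaussian vector $y$, the rank of $V_t$ is at most $\min(t,T-t)$, so $\lfloor T/2\rfloor$ factors with moving loadings always suffice.

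\section{Eigenvalue statistics from past returns}

\subsection{Test statistic based on kernel-weighted returns}

Let $\mathcal H_t=L^2(N(0,I_t))$, and let $\phi_t(x)\in\mathcal H_t$ be the function $s\mapsto\cos(s'x)+\sin(s'x)$. For $t=0$, take $\mathcal H_0=\R$ and $\phi_0=1$. Then $\langle\phi_t(x),\phi_t(\tilde x)\rangle=e^{-|x-\tilde x|^2/2}$. By uniqueness of Fourier transforms,
\begin{equation}\label{inj}
\text{a finite signed measure $\nu$ with $\textstyle\int\phi_t\,d\nu=0$ is zero.}
\end{equation}
Consider the operators $\Xi_t=E[y_{>t}\phi_t(x_t)']$ and $\hat\Xi_t=\frac1n\sum_iy_{i,>t}\phi_t(x_{i,t})'$ from $\mathcal H_t$ to $\R^{T-t}$. By (\ref{inj}), $\Xi_t$ and $V_t$ have the same rank. Our main statistic is
\[
\K(k)=\sum_{t\in\D_k}\sum_{j>k}\delta_j(\hat V_t),\qquad
\hat V_t=\hat\Xi_t\hat\Xi_t'=\frac1{n^2}\sum_{i,j=1}^ne^{-|x_{i,t}-x_{j,t}|^2/2}\,y_{i,>t}\,y_{j,>t}' .
\]

The critical value must allow for weak factors under the null, whose directions cannot be estimated. We therefore remove the leading directions by shrinkage rather than by projection. Choose positive sequences with
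\[
\eta_n\to0,\qquad n\eta_n^6\to\infty,\qquad \eta_n\tau_n\to\infty,\qquad \tau_n=o(\sqrt n),
\]
for instance $\tau_n=\log n$ and $\eta_n$ proportional to $(\log n)^{-1/2}$. Let $\check X_t$ be a best approximation of rank at most $k$ to $\sqrt n\,\hat\Xi_t$, and set
\[
\hat L_t=(I+\check X_t\check X_t'/\tau_n^2)^{-1},\qquad \hat R_t=(I+\check X_t'\check X_t/\tau_n^2)^{-1}.
\]
Let $Z_t^*=n^{-1/2}\sum_i\omega_i\,y_{i,>t}\phi_t(x_{i,t})'$, where the $\omega_i$ are independent standard normal multipliers. If assets form known dependent blocks, we use one multiplier per block. Let $\hat c$ be the $(1-\alpha)$-quantile, given the data, of
\[
W^*=\Big(\sum_{t\in\D_k}\|\hat L_tZ_t^*\hat R_t\|^2\Big)^{1/2}.
\]
The \emph{kernel test} rejects $H_0(k)$ when $\sqrt{n\K(k)}>\hat c+\eta_n$. The small term $\eta_n$ plays the role of the uniformity factor of Andrews and Shi (2013). All these quantities can be computed from $n\times n$ Gram matrices.

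\subsection{Test statistic based on portfolio sorts}

Let $\ell=\lceil\log n\rceil$. Divide $[-\ell,\ell)^t$ into cubic cells of side $\ell^{-6}$, with a single cell if $t=0$. Let $n_a$ be the number of assets with $x_{i,t}$ in cell $a$, and let $\bar y_a$ be their average $y_{i,>t}$. Summing over nonempty cells, define
\[
\mathscr P(k)=\sum_{t\in\D_k}\delta_{k+1}\Big(\sum_a\frac{n_a}{n}\,\bar y_a\bar y_a'\Big).
\]
The \emph{sorting test} rejects when $n\mathscr P(k)>\ell^{7T}$. Its purpose is theoretical, and the powers of $\ell$ are not optimized.

\section{Asymptotic size and power with fixed $T$}

\subsection{Size under arbitrary factor strength}

Let $\mathcal N_n(k,M)$ be the set of distributions of the panel such that Assumption \ref{as:model} holds with $k$ factors, $E|y_i|^4\le M$ for all $i$, and the known blocks are independent and contain at most $M$ assets each. Assets need not be identically distributed.

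\begin{theorem}\label{th:size}
For every $M$ and $\alpha\in(0,1)$, the kernel test satisfies
\begin{equation}\label{size}
\limsup_{n\to\infty}\ \sup_{\mathcal N_n(k,M)}\Pr(\text{reject})\le\alpha .
\end{equation}
Suppose further that $\D_k$ is nonempty, that blocks are singletons, and that the $y_i$ are i.i.d.\ from a fixed null distribution with a density and finite fourth moments. If $V_t$ has rank $k$ for all $t\in\D_k$, then the rejection probability tends to $\alpha$.
\end{theorem}

The bound (\ref{size}) requires no lower bound on the strength of the $k$ factors and no gap between eigenvalues.

\subsection{A bound on the power of every test}

From now on the $y_i$ are i.i.d.\ from a distribution $P$ that may change with $n$, and $\D_k$ is nonempty. The next assumption says that no return is almost perfectly predictable from earlier ones.

\begin{assumption}\label{as:sharpe}
$E|y|^4<\infty$ and, for a constant $B$ and all $t$, almost surely
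\[
\mathrm{Var}(y_t\mid x_{t-1})\ge1/B,\qquad E[y_t\mid x_{t-1}]^2\le B\,\mathrm{Var}(y_t\mid x_{t-1}).
\]
\end{assumption}

\begin{theorem}\label{th:lower}
Let $P$ satisfy Assumption \ref{as:sharpe}, let $C_0=2^{T+2}(1+B)^T$, and suppose $C_0\rho_k(P)^2\le1$. There is a distribution $\tilde P$ satisfying $H_0(k)$ such that, for every $n$ and every test,
\begin{equation}\label{lower}
P^n(\text{reject})\le\tilde P^n(\text{reject})+\sqrt{1-\exp\{-C_0\,n\rho_k(P)^2\}} .
\end{equation}
Moreover, $E_{\tilde P}[g(|y|)]\le C_0\,(E_P[g(|y|)^2])^{1/2}$ for every measurable $g\ge0$.
\end{theorem}

No density or smoothness is assumed. The last inequality shows that the impossibility does not come from heavy tails under the null. Bounded eighth moments of $P$ give bounded fourth moments of $\tilde P$, and Gaussian tails of $P$ give Gaussian tails of $\tilde P$.

\subsection{Attainment of the bound}

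\subsubsection{Unrestricted distributions of loadings and volatilities}

Let $\mathcal C(B)$ be the class of laws of
\begin{equation}\label{cg}
y_t=\mu_t+\sigma_tu_t,\qquad |\mu_t|\le B,\quad 1/B\le\sigma_t\le B,
\end{equation}
where $u\sim N(0,I_T)$ is independent of $(\mu_t,\sigma_t)_{t\le T}$. The joint law of the systematic parts $\mu_t$ and the volatilities $\sigma_t$ is arbitrary. It allows any number of factors, sparse or dense, with any loading dynamics. Every member of $\mathcal C(B)$ satisfies Assumption \ref{as:sharpe} with constant $B^4$.

\begin{theorem}\label{th:sort}
For all $M$ and $B$, the rejection probability of the sorting test tends
\begin{itemize}
\item[(a)] to zero, uniformly over $P$ satisfying $H_0(k)$ and $E\exp(|y|^2/M)\le M$;
\item[(b)] to one, uniformly over $P\in\mathcal C(B)$ with $n\rho_k(P)^2\ge(\log n)^{8T}$.
\end{itemize}
\end{theorem}

For $P\in\mathcal C(B)$, the distribution $\tilde P$ of Theorem \ref{th:lower} belongs to the null class in (a), for some $M$ depending on $B$ and $T$. The two theorems therefore match up to a logarithmic factor at every point of $\mathcal C(B)$.

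\subsubsection{Analytic families}

The logarithm disappears when the drift with $n$ takes place along finitely many parameters.

\begin{definition}\label{def}
Let $\Theta\subset\R^d$ be compact. A family $(P_\theta)_{\theta\in\Theta}$ is analytic if every point of $\Theta$ has an open neighborhood $U$ in $\R^d$ with the following property. There are a finite measure $\lambda$ on $\R^T$ and a real-analytic map $\theta\mapsto p_\theta$ from $U$ into $L^2((1+|y|^2)\lambda)$ such that $P_\theta=p_\theta\lambda$ and $p_\theta\ge1$ for $\theta\in U\cap\Theta$.
\end{definition}

The parameter need not be identified, and the information matrix may be singular. By Lemma \ref{lem:gauss} in the Appendix, (\ref{cg}) is analytic whenever $\mu_t$ and $\log\sigma_t$ are polynomials in $\theta$ with bounded random coefficients of any fixed joint law. Thus $\theta$ can include the factor path, the strength of every factor, the loading dynamics and a common volatility path. Normality is not needed: a family $dP_\theta\propto e^{\theta'h(y)}dP_0$ with $h$ bounded is analytic for every $P_0$ with finite second moments.

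\begin{theorem}\label{th:analytic}
For every analytic family there is $c>0$ such that $\Xi_t\Xi_t'-cV_t$ is positive semidefinite for all $t$ and all $\theta\in\Theta$. For a constant $C$ that does not depend on $n$ or $\theta$, the kernel test satisfies
\[
P_\theta^n(\text{do not reject})\le\frac{C}{n\rho_k(P_\theta)^2}.
\]
\end{theorem}

Combining Theorems \ref{th:lower} and \ref{th:analytic} gives the exact boundary.

\begin{corollary}\label{co:boundary}
Take any sequence $\theta_n$ in an analytic family with bounded eighth moments, on which Assumption \ref{as:sharpe} holds with a common $B$. Write $r_n=n\rho_k(P_{\theta_n})^2$.
\begin{itemize}
\item[(a)] If $r_n\to\infty$, the power of the kernel test tends to one at every level $\alpha$.
\item[(b)] If $\liminf r_n<\infty$ and $\alpha$ is small enough, no test satisfying (\ref{size}) for all $M$ has power tending to one.
\item[(c)] If $r_n\to0$, every test satisfying (\ref{size}) for all $M$ has power at most $\alpha+o(1)$.
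\end{itemize}
\end{corollary}

The competing tests in (b) and (c) may be designed with full knowledge of the sequence $P_{\theta_n}$.

\section{Weak factors}

We now return to constant loadings. Consider $K$ factors,
\begin{equation}\label{weak}
y=F\beta+\varepsilon,\qquad \beta=\Delta_nb,\qquad \Delta_n=\mathrm{diag}(n^{-\kappa_1/2},\dots,n^{-\kappa_K/2}),
\end{equation}
where $0\le\kappa_1\le\dots\le\kappa_K<\infty$, the law of $(b,\varepsilon)$ is fixed, and $E[bb']$ is nonsingular. The $j$th eigenvalue of $E[\beta\beta']$ is of order $n^{-\kappa_j}$, as in Section 5 of FGS. The Chamberlain--Rothschild count is $\#\{j:\kappa_j<1\}$.

We call (\ref{weak}) a \emph{Gaussian design} if $\varepsilon=\sigma\Omega^{1/2}u$, where $\Omega$ is a positive diagonal matrix, $u\sim N(0,I_T)$ is independent of $(b,\sigma)$, and $(b,\sigma)$ has compact support in $\R^K\times(0,\infty)$. Spherical errors correspond to $\Omega=I_T$. We estimate the number of factors by
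\[
\hat k=\min\{k\ge0: n\K(k)\le\log n\}.
\]

\subsection{The number of detectable factors}

For a multi-index $a\in\mathbb N_0^K$, write $b^a=\prod_jb_j^{a_j}$. Form the array of moments
\[
E[b_j\,b^a\sigma^{2l}],
\]
with rows $j=1,\dots,K$ and columns $(a,l)\in\mathbb N_0^K\times\mathbb N_0$. Give row $j$ the weight $\kappa_j$ and column $(a,l)$ the weight $\sum_ja_j\kappa_j$. Let $w_r$ be the smallest total weight of the rows and columns of a nonsingular $r\times r$ submatrix. The minimum exists, because the array contains $E[bb']$ and the weights take finitely many values below any bound. With $w_0=0$, define the \emph{effective exponents}
\[
e_r=w_r-w_{r-1},\qquad r=1,\dots,K .
\]

\begin{theorem}\label{th:weak}
Consider a Gaussian design with $T\ge2K+1$. Suppose that the first $K+1$ rows of $F$ have rank $K$, and so do the remaining rows. Then $e_1\le\dots\le e_K$ and $\kappa_r\le e_r\le2\kappa_r$. Moreover:
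\begin{itemize}
\item[(a)] If $e_r<1$, the kernel test rejects $H_0(r-1)$ with probability tending to one.
\item[(b)] If $e_r\ge1$, the law of the sample is mutually contiguous with that of a model with $r-1$ factors, constant loadings and the same errors. If $e_r>1$, the total variation distance between the two laws tends to zero.
\item[(c)] $\hat k=\#\{r:e_r<1\}$ with probability tending to one.
\end{itemize}
\end{theorem}

Part (b) applies to an econometrician who knows that the loadings are constant and that the errors are Gaussian and spherical. In these designs, giving up all three assumptions costs nothing in the rate of detection.

\subsection{Power against one weak factor}

Let $\kappa_1=\dots=\kappa_{K-1}=0$ and $\kappa_K=\kappa>0$. Then $w_{K-1}=0$. If the columns with $a_K=0$ have rank $K$, then $w_K=\kappa$. Otherwise every nonsingular $K\times K$ submatrix uses a column with $a_K\ge1$, and $w_K=2\kappa$.

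Polynomials are dense among continuous functions on a compact set. Hence the columns with $a_K=0$ have deficient rank exactly when $E[v'b\mid b_1,\dots,b_{K-1},\sigma]=0$ for some $v\ne0$. Such a $v$ has $v_K\ne0$, since $E[bb']$ is nonsingular. This gives a dichotomy.

\begin{corollary}\label{co:one}
In the setting of Theorem \ref{th:weak}, let the first $K-1$ factors be strong. If $E[b_K\mid b_1,\dots,b_{K-1},\sigma]$ is a linear combination of $b_1,\dots,b_{K-1}$, the last factor is detectable if and only if $\kappa<1/2$. In every other case it is detectable if and only if $\kappa<1$.
\end{corollary}

The reason is simple. Any nonlinear dependence of the mean weak loading on the other loadings, or any dependence on volatility, moves the forecasts by order $n^{-\kappa/2}$. After the strong factors are projected out, covariances move only by order $n^{-\kappa}$. Independent centered loadings, as in the weak-factor simulations of FGS, fall in the first case.

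All intermediate thresholds occur. Let $K=2$, let $\sigma$ be constant, let $b_1$ be uniform on $[-1,1]$, and let $b_2=b_1^2-1/3$. Row 1 of the array vanishes unless $a_1$ is odd, and is nonzero at $a=(1,0)$. Row 2 vanishes unless $a_1$ is even and $a\neq0$, and is nonzero at $(2,0)$ and $(0,1)$. Hence $e_1=2\kappa_1$ and $e_2=\kappa_2+\min(2\kappa_1,\kappa_2)$. For $\kappa_1\le1/4$, the second factor is detectable exactly when $\kappa_2<1-2\kappa_1$.

\subsection{Generic loadings with $K+1$ periods}

The threshold $\kappa=1$ needs neither Gaussian errors nor $2K+1$ periods. Suppose only that $(b,\varepsilon)$ has finite fourth moments and $E[\varepsilon_t\mid b,\varepsilon_1,\dots,\varepsilon_{t-1}]=0$. Then
\[
\Xi_t=F_{>t}\,\Delta_n\,E[b\,\phi_t(x_t)'],
\]
so $s_r(\Xi_t)=O(n^{-\kappa_r/2})$ for $r\le K$. Let $y_1^\infty=f_1'(\lim_n\Delta_n)b+\varepsilon_1$, and assume that
\begin{equation}\label{generic}
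\text{the $K$ components of $E[b\mid y_1^\infty]$ are linearly independent.}
\end{equation}
By dominated convergence, $E[b\phi_1(x_1)']$ tends to $\Gamma=E[b\phi_1(y_1^\infty)']$. By (\ref{inj}), condition (\ref{generic}) says that $\Gamma$ has rank $K$. If $F_{>1}$ has rank $K$, it follows that $s_r(\Xi_1)\ge c\,n^{-\kappa_r/2}$ for large $n$. Now $\sqrt n\|\hat\Xi_t-\Xi_t\|$ and $\hat c$ are $O_p(1)$; see (\ref{cbound}) for the latter. Hence $n\K(r-1)$ grows like $n^{1-\kappa_r}$ if $\kappa_r<1$. It is $O_p(1)$ if $\kappa_r\ge1$ or $r=K+1$.

To see that (\ref{generic}) is generic, consider Gaussian designs with $(b,\sigma)$ in $[-B,B]^K\times[1/B,B]$, where $B>1$. As a function of the law of $(b,\sigma)$, $\det(\Gamma\Gamma')$ is weakly continuous, and it is a polynomial along line segments. It is therefore nonzero on an open dense set as soon as it is nonzero at one law. Take $K$ atoms, with $b$ equal to the $K$ unit vectors and distinct values of $\sigma$. The components of $E[b\mid y_1^\infty]$, multiplied by the density of $y_1^\infty$, are then proportional to normal densities with distinct variances. These are linearly independent. We have proved the next result.

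\begin{proposition}\label{pr:generic}
In model (\ref{weak}), suppose that $(b,\varepsilon)$ has finite fourth moments and that the errors are martingale differences given $b$. Let the last $T-1$ rows of $F$ have rank $K$, which permits $T=K+1$. Under (\ref{generic}), the kernel test of $H_0(r-1)$ is consistent whenever $\kappa_r<1$, and
\[
\Pr\big(\hat k=\#\{j:\kappa_j<1\}\big)\to1 .
\]
In Gaussian designs, (\ref{generic}) holds on a weakly open and dense set of laws of $(b,\sigma)$ on $[-B,B]^K\times[1/B,B]$.
\end{proposition}

Model (\ref{weak}) makes a factor weak by shrinking all its loadings. A factor confined to a small sector is a different alternative, and need not share these thresholds. Its boundary is again given by $\rho_k$, through Theorems \ref{th:lower} and \ref{th:sort}.

\section{Concluding remarks}

In a short panel, the strength of an additional factor is measured by $n\rho_k^2$, and the size of its loadings alone does not determine whether it can be found. Past returns supply enough instruments to attain the optimal rate. For generic loadings they reveal every pervasive factor in model (\ref{weak}), including those that covariance eigenvalues treat as vanishing.

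The results have limits. They concern rates, and we have not studied constants or finite-sample performance. The power results assume random sampling of assets. Predictable idiosyncratic returns count as factors under Assumption \ref{as:model}, whereas valid external instruments can separate the two. Finally, outside the setting of Theorem \ref{th:weak}, knowing that loadings are constant can add restrictions that our tests do not use.

\section*{References}

\refr Ahn, S.C., Lee, Y.H., and Schmidt, P., 2013. Panel data models with multiple time-varying individual effects. Journal of Econometrics, 174, 1-14.
\refr Akaike, H., 1974. Stochastic theory of minimal realization. IEEE Transactions on Automatic Control, 19, 667-674.
\refr Andrews, D.W.K., and Shi, X., 2013. Inference based on conditional moment inequalities. Econometrica, 81, 609-666.
\refr Bai, J., and Ng, S., 2002. Determining the number of factors in approximate factor models. Econometrica, 70, 191-221.
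\refr Bierens, H.J., 1982. Consistent model specification tests. Journal of Econometrics, 20, 105-134.
\refr Chamberlain, G., and Rothschild, M., 1983. Arbitrage, factor structure, and mean-variance analysis on large asset markets. Econometrica, 51, 1281-1304.
\refr Chen, Q., and Fang, Z., 2019. Improved inference on the rank of a matrix. Quantitative Economics, 10, 1787-1824.
\refr Fortin, A.-P., Gagliardini, P., and Scaillet, O., 2022. Eigenvalue tests for the number of latent factors in short panels. arXiv:2210.16042.
\refr Fortin, A.-P., Gagliardini, P., and Scaillet, O., 2024. Latent factor analysis in short panels. arXiv:2306.14004, version of May 2024.
\refr Hille, E., Szeg\H{o}, G., and Tamarkin, J.D., 1937. On some generalizations of a theorem of A. Markoff. Duke Mathematical Journal, 3, 729-739.
\refr Holtz-Eakin, D., Newey, W., and Rosen, H.S., 1988. Estimating vector autoregressions with panel data. Econometrica, 56, 1371-1395.
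\refr Juodis, A., and Sarafidis, V., 2022. A linear estimator for factor-augmented fixed-T panels with endogenous regressors. Journal of Business and Economic Statistics, 40, 1-15.
\refr Madansky, A., 1964. Instrumental variables in factor analysis. Psychometrika, 29, 105-113.
\refr Onatski, A., 2009. Testing hypotheses about the number of factors in large factor models. Econometrica, 77, 1447-1479.
\refr Reiers{\o}l, O., 1950. Identifiability of a linear relation between variables which are subject to error. Econometrica, 18, 375-389.
\refr Robin, J.-M., and Smith, R., 2000. Tests of rank. Econometric Theory, 16, 151-175.
\refr Schweizer, M., 1995. Variance-optimal hedging in discrete time. Mathematics of Operations Research, 20, 1-32.
\refr Watanabe, S., 2009. Algebraic Geometry and Statistical Learning Theory. Cambridge University Press.
\refr Wu, Y., and Yang, P., 2020. Optimal estimation of Gaussian mixtures via denoised method of moments. Annals of Statistics, 48, 1981-2007.

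\section*{Appendix: Proofs of the theorems}
\setcounter{equation}{0}\def\theequation{A.\arabic{equation}}

\subsection*{A.1 Proof of Theorem \ref{th:size}}

Take any sequence of distributions in $\mathcal N_n(k,M)$. We omit the index $t$ in the first two steps and write $\tau=\tau_n$. Let $\hat X=\sqrt n\,\hat\Xi$, $X=E\hat X$ and $Z=\hat X-X$. Both $\|Z\|$ and $\|Z^*\|$ have bounded second moments. Choose a matrix $Q$ with $T-t-k$ orthonormal columns such that $Q'F_{>t}=0$. By (\ref{forecast}), $Q'y_{i,>t}\phi_t(x_{i,t})'$ has mean zero for each $i$. In particular, $Q'X=0$ and $X$ has rank at most $k$. Define the nonrandom operators
\[
L=(I+XX'/\tau^2)^{-1},\quad R=(I+X'X/\tau^2)^{-1},\quad G=X'(XX'+\tau^2I)^{-1}.
\]
They satisfy $Q'L=Q'$, $GX=I-R$ and $\|G\|_{op}\le1/(2\tau)$.

\medskip\noindent\emph{Step 1: the statistic.} Let $\Pi=I-QQ'$. The operator $(I+QQ'ZG)\Pi\hat X$ has rank at most $k$, and
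\[
\hat X-(I+QQ'ZG)\Pi\hat X=QQ'ZR-QQ'ZG\Pi Z .
\]
By the Eckart--Young theorem, $(n\sum_{j>k}\delta_j(\hat V))^{1/2}\le\|Q'ZR\|+\|Z\|^2/(2\tau)$.

\medskip\noindent\emph{Step 2: the bootstrap.} We have $\|\check X-X\|\le\|\check X-\hat X\|+\|Z\|\le2\|Z\|$. For $r(Y)=(I+Y'Y)^{-1}$,
\[
r(Y_1)-r(Y_2)=r(Y_1)\{(Y_2-Y_1)'Y_2+Y_1'(Y_2-Y_1)\}r(Y_2).
\]
Since $\|Yr(Y)\|_{op}\le1/2$, the map $r$ is 1-Lipschitz in operator norm. So $\hat L-L$ and $\hat R-R$ have operator norm at most $2\|Z\|/\tau$. This gives $\|\hat LZ^*\hat R\|\ge\|Q'Z^*R\|-4\|Z\|\|Z^*\|/\tau$.

Stack the dates into $S=(Q_t'Z_tR_t)_{t\in\D_k}$ and $S^*=(Q_t'Z_t^*R_t)_{t\in\D_k}$. Since $\eta_n\tau_n\to\infty$, the two steps yield
\begin{equation}\label{twosteps}
\sqrt{n\K(k)}\le\|S\|+o_p(\eta_n),\qquad W^*\ge\|S^*\|-o_p(\eta_n).
\end{equation}

\medskip\noindent\emph{Step 3: Gaussian approximation.} Summing over blocks $g$, we can write $S=n^{-1/2}\sum_g\zeta_g$ and $S^*=n^{-1/2}\sum_g\omega_g\zeta_g$. The $\zeta_g$ are independent, centered, and have bounded fourth moments. Let $\Sigma$ be the covariance operator of $S$, let $S^\circ\sim N(0,\Sigma)$, and let $\hat\Sigma=n^{-1}\sum_g\zeta_g\zeta_g'$. Both $\mathrm{tr}(\hat\Sigma-\Sigma)$ and $\|\hat\Sigma-\Sigma\|$ are $O_p(n^{-1/2})$.

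Set $h=\eta_n/3$. Fix a smooth nondecreasing $\psi$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For $z\ge h$, let $\psi_z(v)=\psi((\|v\|-z)/h)$. Its third derivative is $O(h^{-3})$. Its Hessian is a multiple of the identity plus a rank-one operator, each of operator norm $O(h^{-2})$. These bounds are uniform in $v$ and $z$. Replacing the $\zeta_g$ one at a time by Gaussian elements with the same covariance, and using Taylor's formula, gives
\[
|E\psi_z(S)-E\psi_z(S^\circ)|\le Cn^{-1/2}h^{-3}.
\]
Let $E^*$ and $\Pr^*$ be conditional on the data. Interpolating between the Gaussian laws $N(0,\Sigma)$ and $N(0,\hat\Sigma)$ gives
\[
|E\psi_z(S^\circ)-E^*\psi_z(S^*)|\le\tfrac12\sup_v|\mathrm{tr}\{\nabla^2\psi_z(v)(\hat\Sigma-\Sigma)\}|=O_p(n^{-1/2}h^{-2}).
\]
Therefore $\Pr^*(\|S^*\|>z)\ge\Pr(\|S\|\ge z+h)-o_p(1)$, uniformly in $z\ge h$.

\medskip\noindent\emph{Step 4: size.} Fix $\alpha'\in(\alpha,1)$, and choose $c_n$ with $\Pr(\|S\|>c_n)\le\alpha'\le\Pr(\|S\|\ge c_n)$. If $c_n\ge2h$, Step 3 and (\ref{twosteps}) give $\Pr^*(W^*>c_n-2h)\ge\alpha'-o_p(1)$. Thus $\hat c\ge c_n-2h$ with probability tending to one. This is trivially true if $c_n<2h$. By (\ref{twosteps}), outside an event of vanishing probability, rejection implies $\|S\|+h>c_n-2h+\eta_n$, that is, $\|S\|>c_n$. Letting $\alpha'\downarrow\alpha$ proves (\ref{size}).

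\medskip\noindent\emph{Step 5: exactness.} Under the further conditions, $L_t\to Q_tQ_t'$ and $R_t\to R_t^\infty$ in operator norm, where $R_t^\infty$ is the projection on the null space of $\Xi_t$. Theorem 1 of FGS states that, for a fixed positive semidefinite matrix $A$ of rank $k$ with orthonormal null basis $Q$, and symmetric $\Psi\to0$,
\[
\delta_{k+j}(A+\Psi)=\delta_j(Q'\Psi Q-Q'\Psi A^+\Psi Q)+O(\|\Psi\|^3),
\]
where $A^+$ is the Moore--Penrose inverse. With $A=\Xi_t\Xi_t'$, this yields $n\K(k)=\sum_t\|Q_t'Z_tR_t^\infty\|^2+o_p(1)$. For $k=0$ the identity is exact. By the central limit theorem and the bounds in Steps 2 and 3, $\sqrt{n\K(k)}$ and, conditionally, $W^*$ converge in law to the norm of the same centered Gaussian element.

That element is not zero. Indeed, $Q_t'y_{>t}\ne0$ almost surely. Also $R_t^\infty\phi_t(x)=0$ for at most $k$ points $x$, since the $\phi_t(x)$ are linearly independent by (\ref{inj}). The limiting distribution function is thus continuous and strictly increasing on $[0,\infty)$, and the rejection probability tends to $\alpha$. \qed

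\subsection*{A.2 Proof of Theorem \ref{th:lower}}

Write $\rho=\rho_k(P)$. Steps 2 and 3 adapt the variance-optimal signed measure of quadratic hedging (Schweizer (1995)). Step 4 turns it into a probability measure.

\medskip\noindent\emph{Step 1: almost unpredictable combinations of dates.} Identify $\R^{T-t}$ with the vectors of $\R^T$ whose first $t$ coordinates vanish. For $t=T-k-1,\dots,0$ in turn, choose a unit vector $q_t$ in the span of the eigenvectors of $V_t$ for its $T-t-k$ smallest eigenvalues. We can take it orthogonal to the $T-t-k-1$ vectors already chosen. Then $h_t=E[q_t'y\mid x_t]$ satisfies $Eh_t^2\le\delta_{k+1}(V_t)$, so $\sum_tEh_t^2\le\rho^2$.

\medskip\noindent\emph{Step 2: a norm inequality.} Let $\mathcal L$ be the space of variables $G=\sum_{t=0}^{T-k-1}g_t(x_t)\,q_t'y$ with bounded measurable $g_t$. Write $G=\sum_{s=1}^Ta_sy_s$, where $a_s=\sum_{t<s}g_tq_{t,s}$ is a function of $x_{s-1}$. Orthonormality gives $\sum_sa_s^2=\sum_tg_t^2$.

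Let $G_s=\sum_{j\le s}a_jy_j$, and let $\bar\mu_s$ and $v_s$ be the mean and variance of $y_s$ given $x_{s-1}$. Then
\[
E[G_s^2\mid x_{s-1}]=(G_{s-1}+a_s\bar\mu_s)^2+a_s^2v_s .
\]
This is at least $a_s^2/B$. Minimizing over $a_s$ shows that it is also at least $G_{s-1}^2v_s/(v_s+\bar\mu_s^2)\ge G_{s-1}^2/(1+B)$. Hence $Ea_s^2\le B(1+B)^{T-s}EG^2$, and $\sum_tEg_t^2\le(1+B)^TEG^2$. By Cauchy--Schwarz,
\begin{equation}\label{sharpe}
|EG|=\Big|\sum_tE[g_th_t]\Big|\le(1+B)^{T/2}\rho\,(EG^2)^{1/2}.
\end{equation}

\medskip\noindent\emph{Step 3: a signed solution.} Let $\xi$ be the projection of the constant $1$ on the closure of $\mathcal L$ in $L^2(P)$, and set $\gamma=E\xi^2=E\xi$. By (\ref{sharpe}), $\gamma\le(1+B)^T\rho^2\le2^{-T-2}$. The function $p=1-\xi$ satisfies $E[pG]=0$ for all $G\in\mathcal L$, and $Ep=Ep^2=1-\gamma$. Its negative part satisfies $p_-\le\xi^2/4$.

\medskip\noindent\emph{Step 4: positivity.} Let $\nu$ be the sum of the images of the measure $p_-P$ under all $2^T$ changes of sign of the coordinates, the identity included. Then $pP+\nu\ge p_+P\ge0$. The total mass $z$ of $pP+\nu$ lies in $[1-\gamma,\,1+2^{T-2}\gamma]$. Define
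\[
\tilde P=(pP+\nu)/z .
\]
Sign changes preserve $|y|$. Hence $E_{\tilde P}[g(|y|)]\le2(1+2^T)E[|p|\,g(|y|)]$, and Cauchy--Schwarz gives the stated moment bound. In particular, $\tilde P$ has finite second moments.

The measure $\nu$ is invariant under the change of sign of any one coordinate. It therefore integrates $g_t(x_t)y_s$ to zero for $s>t$. So $E_{\tilde P}G=0$ for all $G\in\mathcal L$, which means that $E_{\tilde P}[q_t'y\mid x_t]=0$ for all $t$. By iterated expectations, the matrix $V_t$ computed under $\tilde P$ annihilates the $T-t-k$ vectors $q_t,\dots,q_{T-k-1}$. By Proposition \ref{pr:id}, $\tilde P$ satisfies $H_0(k)$.

\medskip\noindent\emph{Step 5: distance.} For all real $p$ we have $\sqrt{p_+}\ge p(3-p)/2$. Thus
\[
\int\sqrt{dP\,d\tilde P}\ \ge\ \frac{E\sqrt{p_+}}{\sqrt z}\ \ge\ \frac{1-\gamma}{\sqrt z}\ \ge\ 1-2^T\gamma\ \ge\ 1-\frac{C_0\rho^2}4\ \ge\ e^{-C_0\rho^2/2}.
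\]
The affinity $\mathcal A$ between $P^n$ and $\tilde P^n$ is the $n$th power of the left side. Their total variation distance is at most $\sqrt{1-\mathcal A^2}$, which proves (\ref{lower}). \qed

\subsection*{A.3 Proof of Theorem \ref{th:sort}}

Fix $t$. There are at most $J=(2\ell^7)^{T-1}$ cells. Let $p_a=\Pr(x_t\in a)$, $\bar m_a=E[y_{>t}\mid x_t\in a]$ and $\bar V_t=\sum_ap_a\bar m_a\bar m_a'$, ignoring cells with $p_a=0$. In both parts of the theorem, $\epsilon_n=E[|y|^21\{|y|\ge\ell\}]=o(1/n)$ uniformly.

\medskip\noindent\emph{Step 1: sampling error.} Let $Y_t$ and $N_t$ be the matrices with columns $\sqrt{n_a}\,\bar m_a$ and $\sqrt{n_a}(\bar y_a-\bar m_a)$. Then $n\mathscr P(k)=\sum_ts_{k+1}(Y_t+N_t)^2$. Conditioning on the cell memberships gives
\[
E\|N_t\|^2\le\sum_a\min(1,np_a)\,E[|y|^2\mid x_t\in a]\le J\ell^2+n\epsilon_n=o(\ell^{7T}).
\]
Under $H_0(k)$, $Y_t$ has rank at most $k$. So $n\mathscr P(k)\le\sum_t\|N_t\|^2$, and (a) follows from Markov's inequality.

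By Chernoff's bound, with probability at least $1-Je^{-\ell/8}\to1$, every cell with $np_a\ge\ell$ has $n_a\ge np_a/2$. The other cells contribute at most $J\ell^3+n\epsilon_n$ to the trace of $n\bar V_t$. On that event,
\begin{equation}\label{sortsignal}
Y_tY_t'\ge n\bar V_t/2-(J\ell^3+n\epsilon_n)I .
\end{equation}

\medskip\noindent\emph{Step 2: the cells retain the signal.} We show that, uniformly on $\mathcal C(B)$,
\begin{equation}\label{retain}
V_t\le C\bar V_t+o(1/n)I .
\end{equation}
This is trivial for $t=0$. For $t\ge1$, fix a unit vector $q$. Let $g(x)$ be the normal density of $x_t$ given $(\mu,\sigma)$. Put $p(x)=E[g(x)]$ and $v(x)=E[q'\mu_{>t}\,g(x)]$. Then
\[
q'V_tq=\int\frac{v^2}{p},\qquad q'\bar V_tq=\sum_a\frac{(\int_av)^2}{p_a}.
\]
The region outside the box $[-\ell,\ell)^t$ contributes at most $\epsilon_n$ to the first integral. On the box, $p\ge e^{-C\ell^2}$ and $|\nabla\log p|\le C\ell$. The function $v$ is entire, and is bounded by $C$ where all imaginary parts are at most one in absolute value.

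Divide the box into cubes $U$ of side $1/\ell$, each a union of cells. On $U$, the density $p$ varies by at most a constant factor. By Cauchy's estimates, the Taylor polynomial $\pi$ of $v$ of degree $\ell^2$ at the center of $U$ satisfies $|v-\pi|\le d_\ell=(C/\ell)^{\ell^2}$ on $U$.

A polynomial of degree $N$ on an interval $I$ satisfies $\|d\pi/dx\|_{L^2(I)}\le CN^2|I|^{-1}\|\pi\|_{L^2(I)}$ (Hille, Szeg\H{o} and Tamarkin (1937)). Applying this in each coordinate gives $\|\nabla\pi\|\le C\ell^5\|\pi\|$ in $L^2(U)$. Let $\mathcal M$ replace a function by its Lebesgue average on each cell. Poincar\'e's inequality on the cells gives, for large $n$,
\[
\|\pi-\mathcal M\pi\|\le C\ell^{-6}\|\nabla\pi\|\le\|\pi\|/2 .
\]
Hence $\|\pi\|\le2\|\mathcal M\pi\|$, and $\|v\|\le2\|\mathcal Mv\|+3d_\ell|U|^{1/2}$. Since $p$ is constant on $U$ up to a bounded factor,
\[
\int_U\frac{v^2}p\le C\sum_{a\subset U}\frac{(\int_av)^2}{p_a}+Ce^{C\ell^2}d_\ell^2\,|U| .
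\]
Summing over $U$ proves (\ref{retain}), because $e^{C\ell^2}d_\ell^2(2\ell)^t=o(1/n)$.

\medskip\noindent\emph{Step 3: power.} By (\ref{sortsignal}) and (\ref{retain}), $\sum_ts_{k+1}(Y_t)^2\ge c\,n\rho_k^2-o(\ell^{7T})$ with probability tending to one. Since $s_{k+1}(Y_t+N_t)\ge s_{k+1}(Y_t)-\|N_t\|$, part (b) follows. \qed

\subsection*{A.4 Proof of Theorem \ref{th:analytic}}

\begin{lemma}\label{lem:noether}
Let $v$ be a real-analytic map from an open set $U\subset\R^d$ into a real Hilbert space $\mathcal H$. Let $\mathcal E\subset\mathcal H$ have dense linear span, and let $\Theta\subset U$ be compact. Then there are $h_1,\dots,h_J\in\mathcal E$ and $C<\infty$ such that
\[
\|v(\theta)\|\le C\sum_{j=1}^J|\langle h_j,v(\theta)\rangle|\qquad\text{for all }\theta\in\Theta .
\]
\end{lemma}

\begin{proof}
By compactness it suffices to work near one point $\theta_0$. The ring of germs of real-analytic functions at $\theta_0$ is local and Noetherian. Let $\mathfrak m$ be its maximal ideal. The ideal $\mathcal I$ generated by the germs $\langle h,v\rangle$, $h\in\mathcal E$, is generated by finitely many of them, say those of $h_1,\dots,h_J$. Put $a(\theta)=\sum_j|\langle h_j,v(\theta)\rangle|$.

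For each $N$, the condition $\langle h,v\rangle\in\mathcal I+\mathfrak m^N$ is a linear condition on finitely many Taylor coefficients, each continuous in $h$. It defines a closed subspace containing $\mathcal E$, so it holds for all $h\in\mathcal H$. Krull's intersection theorem gives $\bigcap_N(\mathcal I+\mathfrak m^N)=\mathcal I$. Hence $\langle h,v\rangle\in\mathcal I$ for all $h\in\mathcal H$.

It follows that $\mathcal H$ is the union over $N\geq1$ of the sets
\[
\{h:\ |\langle h,v(\theta)\rangle|\le Na(\theta)\ \text{ for all }\theta\in U\text{ with }|\theta-\theta_0|\le1/N\}.
\]
These sets are closed, convex and symmetric. By Baire's theorem, one of them contains a ball centered at zero. Taking the supremum over that ball gives $\|v(\theta)\|\le Ca(\theta)$ near $\theta_0$.
\end{proof}

Take $U$, $\lambda$ and $p_\theta$ as in Definition \ref{def}. Let $E_\lambda$ denote expectation under the normalized measure $\lambda$, and let $\lambda_t$ be the marginal of $\lambda$ for $x_t$. The map
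\[
(\theta,q)\mapsto v(\theta,q)=E_\lambda[q'y_{>t}\,p_\theta\mid x_t]\in L^2(\lambda_t)
\]
is real-analytic. For $\theta\in U\cap\Theta$, the marginal density $\bar p=E_\lambda[p_\theta\mid x_t]$ is at least one, and $q'm_t=v/\bar p$. So
\[
q'V_tq=\int\frac{v^2}{\bar p}\,d\lambda_t\le\|v(\theta,q)\|^2 .
\]
The functions $x\mapsto\langle\phi_t(x),h\rangle$, $h\in\mathcal H_t$, are dense in $L^2(\lambda_t)$ by (\ref{inj}). Their inner product with $v(\theta,q)$ is $q'\Xi_th$. Lemma \ref{lem:noether} therefore gives $\|v(\theta,q)\|\le C\|\Xi_t'q\|$, for $|q|=1$ and $\theta$ in any compact subset of $U\cap\Theta$. Finitely many such subsets cover $\Theta$, which proves the first claim.

With $Z_t=\sqrt n(\hat\Xi_t-\Xi_t)$, the first claim and Weyl's inequality give
\begin{equation}\label{signal}
\sqrt{n\K(k)}\ge c\sqrt n\,\rho_k(P_\theta)-\Big(\sum_t\|Z_t\|^2\Big)^{1/2}.
\end{equation}
Since $\hat L_t$ and $\hat R_t$ are contractions, Markov's inequality given the data yields
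\begin{equation}\label{cbound}
\hat c^{\,2}\le\frac1\alpha\sum_tE^*\|Z_t^*\|^2\le\frac T{\alpha n}\sum_i|y_i|^2 .
\end{equation}
If the test does not reject, then $c\sqrt n\rho_k\le(\sum_t\|Z_t\|^2)^{1/2}+\hat c+\eta_n$. The right side has a second moment that is bounded uniformly in $n$ and $\theta$. Markov's inequality completes the proof. \qed

\subsection*{A.5 Proof of Theorem \ref{th:weak}}

\begin{lemma}\label{lem:gauss}
Let $y_t=\mu_t+\sigma_tu_t$, where $\mu_t$ and $\log\sigma_t$ are polynomials in $\theta$ of fixed degree. Suppose that their coefficients are bounded random variables with a fixed joint law, independent of $u\sim N(0,I_T)$. Then the family is analytic on every compact set, and $\lambda$ can be taken with Gaussian tails. If the $\sigma_t$ do not depend on $\theta$, a single $\lambda$ serves for all $\theta$ in a given bounded set.
\end{lemma}

\begin{proof}
Fix $\theta_0$, and let $z_t=(y_t-\mu_t(\theta_0))/\sigma_t(\theta_0)$. Given the coefficients, the density $g_\theta(y)$ is holomorphic in $\theta$. On a small complex neighborhood of $\theta_0$ we have $|g_\theta(y)|\le Ce^{-0.45|z|^2}$, and at its real points $g_\theta(y)\ge c\,e^{-0.55|z|^2}$. The neighborhood and the constants are nonrandom. If the $\sigma_t$ do not depend on $\theta$, such bounds hold on any bounded set.

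Let $\lambda$ have Lebesgue density $r(y)=c\,Ee^{-0.55|z|^2}$, where $E$ averages over the coefficients. Put $p_\theta=E[g_\theta]/r$. Then $p_\theta\ge1$ for real $\theta$. By Cauchy--Schwarz,
\[
\sup_\theta|p_\theta|^2\,r\le C\,\frac{(Ee^{-0.45|z|^2})^2}{Ee^{-0.55|z|^2}}\le C\,Ee^{-0.35|z|^2}.
\]
Thus $\sup_\theta|p_\theta|$ belongs to $L^2((1+|y|^2)\lambda)$. By Cauchy's estimates, the Taylor series of $p_\theta$ converges locally in that space.
\end{proof}

Regard the diagonal of $\Delta_n$ as a parameter $d\in[0,1]^K$. For an integer $N$ chosen below, let $\Gamma_n$ be the matrix with columns $E[\beta\,\beta^a\sigma^{2l}]$, where $\sum_ja_j\le N$ and $l\le N$.

\medskip\noindent\emph{Step 1: singular values.} An $r\times r$ minor of $\Gamma_n$ equals the corresponding minor of the moment array times $n^{-w/2}$, where $w$ is its total weight. The product $s_1(\Gamma_n)\cdots s_r(\Gamma_n)$ is the operator norm of the matrix of $r\times r$ minors. So it has the order of the largest minor. For every sufficiently large $N$, we obtain
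\[
s_r(\Gamma_n)^2\asymp n^{-e_r},\qquad r=1,\dots,K .
\]
Hence the $e_r$ are nondecreasing. Since $\Gamma_n$ is $\Delta_n$ times a bounded matrix, $e_r\ge\kappa_r$. Since it contains the submatrix $\Delta_nE[bb']\Delta_n\ge c\Delta_n^2$, we have $e_r\le2\kappa_r$.

\medskip\noindent\emph{Step 2: part (b).} For a $K\times K$ matrix $\Pi$, let $P_{d,\Pi}$ be the law of $F\Pi\beta+\varepsilon$. By Lemma \ref{lem:gauss}, $P_{d,\Pi}=p_{d,\Pi}\lambda$ with $p_{d,\Pi}\ge1$ and a single $\lambda$, for $(d,\Pi)$ in a bounded open set. We take this set to contain all pairs with $d\in[0,1]^K$ and $\Pi$ an orthogonal projection. Polynomials are dense in $L^2(\lambda)$, because $\lambda$ has Gaussian tails. Lemma \ref{lem:noether} therefore provides finitely many monomials $\pi_j(y)$ such that, for all those pairs,
\[
\|p_{d,I}-p_{d,\Pi}\|_{L^2(\lambda)}\le C\sum_j\Big|\int\pi_j\,d(P_{d,I}-P_{d,\Pi})\Big| .
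\]
The conditional mean of $\pi_j(F\beta+\varepsilon)$ given $(\beta,\sigma)$ is a fixed polynomial $h_j(\beta,\sigma^2)$. Moreover,
\[
h_j(\beta,\sigma^2)-h_j(\Pi\beta,\sigma^2)=\beta'(I-\Pi)\int_0^1\nabla_\beta h_j\big(\Pi\beta+s(I-\Pi)\beta,\sigma^2\big)\,ds .
\]
The integral is a vector of polynomials in $(\beta,\sigma^2)$ with bounded degrees and bounded coefficients. Choose $N$ above these degrees, and large enough for Step 1. Taking expectations gives
\[
\|p_{d,I}-p_{d,\Pi}\|_{L^2(\lambda)}\le C\|(I-\Pi)\Gamma_n\| .
\]
Let $\Pi$ project on the $r-1$ leading left singular vectors of $\Gamma_n$. Then $P_{d,\Pi}$ is a model with $r-1$ factors, constant loadings and the same errors, and the right side is $O(n^{-e_r/2})$. Both densities are at least one, so both $\chi^2$-divergences between $P_{d,I}$ and $P_{d,\Pi}$ are $O(n^{-e_r})$. For samples of size $n$, they are at most $\exp(Cn^{1-e_r})-1$. This is bounded if $e_r\ge1$, and tends to zero if $e_r>1$. Part (b) follows.

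\medskip\noindent\emph{Step 3: part (a).} Let $t=K+1$. This date belongs to $\D_{r-1}$, because $T-r\ge K+1$. Regress $x_t$ on the first $t$ rows of $F$ by generalized least squares, with weights given by $\Omega$. This yields an estimate $\hat\beta$ and one normalized residual $\hat u$, both linear in $x_t$. Given $(\beta,\sigma)$, they are independent, with laws $N(\beta,\sigma^2\Psi)$ and $N(0,\sigma^2)$ for a fixed matrix $\Psi$.

Thus $E[\hat\beta^a\hat u^{2l}\mid\beta,\sigma]$ is a positive multiple of $\beta^a\sigma^{2l}$, plus monomials in $(\beta,\sigma^2)$ of lower degree in $\beta$. By induction on that degree, there are polynomials $\pi_{a,l}$, not depending on $n$, with $E[\pi_{a,l}(x_t)\mid\beta,\sigma]=\beta^a\sigma^{2l}$. For every $q$,
\[
\big|q'F_{>t}E[\beta\,\beta^a\sigma^{2l}]\big|=\big|E[q'm_t\,\pi_{a,l}(x_t)]\big|\le C\,(q'V_tq)^{1/2}.
\]
So $F_{>t}\Gamma_n\Gamma_n'F_{>t}'\le CV_t$. Since $F_{>t}$ has rank $K$, we get $\rho_{r-1}^2\ge c\,n^{-e_r}$. The family is analytic by Lemma \ref{lem:gauss}, and Theorem \ref{th:analytic} gives (a).

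\medskip\noindent\emph{Step 4: part (c).} Let $k^*=\#\{r:e_r<1\}$. For $k<k^*$, Step 3 and (\ref{signal}) show that $n\K(k)$ exceeds a positive power of $n$ with probability tending to one. Under any sequence of $k^*$-factor models with bounded second moments, $n\K(k^*)\le\sum_t\|Z_t\|^2=O_p(1)$. Hence $\Pr(n\K(k^*)>\log n)\to0$. This holds directly if $k^*=K$, and by the contiguity in (b) otherwise. \qed

\end{document}
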